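# Latent Causal Structure Learning via Sample Cumulants When Population Cumulants Vanish or Do Not Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulant methods for latent causal discovery avoid independence tests, but their guarantees require population cumulants that exist and are nonzero. We show that sample cumulants can succeed when both requirements fail. We study linear measurement models of fixed dimension, with an arbitrary latent DAG and at least two pure children per latent variable. Suppose that all noises are affine copies of one non-Gaussian law with a density and a positively decreasing tail, a mild condition met by every power law. For $k\ge3$, we prove that sample cumulants up to order $k$ can consistently recover the structure **if and only if the law has a nonzero cumulant of order between 3 and $k$, or an infinite moment of order $2k$**. The algorithm runs in polynomial time for fixed $k$ and needs no faithfulness. It also allows different noise laws under a tail-balance condition. Without measurement errors, and at a large enough even order, it separates any invertible mixture of independent non-Gaussian signals, with no moment or tail condition.

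## 1 Introduction

Non-Gaussian noise makes causal relations among hidden variables identifiable from their noisy indicators. The Triad and GIN methods exploit it through repeated independence tests (Cai et al., 2019; Xie et al., 2020). The Triplet Difference (TD) of Anonymous (2027) replaces those tests with a ratio of cumulants, which is much cheaper to evaluate. This raises a basic question: for which noise distributions can cumulants replace independence tests?

Population theory gives a restrictive answer. (1) The cumulants must be nonzero, so order three appears useless for symmetric noise. (2) The cumulants must exist, so every order appears useless for Cauchy noise.

Both conclusions are wrong for the statistics that are actually computed. The noise cumulant cancels from the TD ratio, so its sample version need not estimate anything. It only has to dominate the mixed sample cumulants of distinct noises. Heavy tails produce this dominance through sampling fluctuations alone. The difficulty is that different noises fluctuate on unrelated scales, so the error caused by one can exceed the whole signal of another.

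Our contributions are as follows.

1. We compare pure and mixed sample cumulants without assuming moments or limit laws (Section 4).
2. We give a spectral algorithm that recovers the clusters, latent DAG and coefficients under a tail-balance condition, when the latent noises are *visible* at the chosen order (Theorem 5.4). Every non-Gaussian law is visible at all large even orders.
3. We prove a converse for all procedures based on sample cumulants. For a common noise law with a density and a positively decreasing tail, the two results determine exactly which orders $k\ge3$ suffice (Corollary 5.6).

## 2 Preliminary

### 2.1 Linear Latent Causal Model

We observe $N$ independent copies of $\mathbf X\in\mathbb R^p$, where

$$\mathbf L=\mathbf A\mathbf L+\mathbf E,\qquad \mathbf X=\mathbf B\mathbf L+\boldsymbol\varepsilon. \tag{1}$$

The matrix $\mathbf A$ defines a DAG on $r$ latent variables. The latent noises $E_a$ and the measurement errors $\varepsilon_i$ are mutually independent and nonconstant. We call both kinds *noises*. The model is fixed as $N\to\infty$. A *pure child* is an observed variable with exactly one parent.

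**Assumption 2.1 (Two pure children).** Each latent variable has at least two pure children. Any remaining rows of $\mathbf B$ are nonzero and pairwise nonproportional.

A variable $Y$ has a *positively decreasing tail* if, for some $C>1$ and all large $x$,

$$P(|Y|>Cx)\le\tfrac12P(|Y|>x).$$

Variables $Y,Y'$ have *comparable tails* if, for some $C\ge1$ and all $x\ge0$, $P(|Y|>Cx)\le C\,P(|Y'|>x)$, and the same holds with $Y,Y'$ exchanged.

**Assumption 2.2 (Tail balance at order $k$).** At least one of the following holds.

- **(T1)** Each latent noise has a finite moment of some order above one, and each measurement error has a finite moment of order $2k-2$.
- **(T2)** All noises have positively decreasing, pairwise comparable tails.

**Remark 2.3.** Under (T1) the latent tails may be irregular and unrelated. Under (T2) even the means may fail to exist. Neither case restricts the latent DAG or its coefficients.

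### 2.2 Sample Cumulants

Write $\mathbb E_N$ for a sample average, $s(Y)$ for the standard deviation of the empirical law of $Y$, and $y=(Y-\mathbb E_NY)/s(Y)$ for the standardized sample. Let $\mathcal C$ denote a population cumulant and $\hat{\mathcal C}$ a cumulant of the empirical law. Both are multilinear. Inside a cumulant, $Y^j$ means that $Y$ fills $j$ arguments.

We write $a\lesssim b$ for $a=O_P(b)$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$. Limits of random quantities are in probability.

## 3 Motivation: A Ratio of Two Zeros

Let $L_2=aL_1+E_2$. Let $X_1,X_2$ measure $L_1$ and $X_3,X_4$ measure $L_2$, with loadings $b_i$. The TD rests on the identity

$$\frac{\mathcal C(X_i,X_3^2)\,\mathcal C(X_i,X_3)}{\mathcal C(X_i^2,X_3)}=a^2b_3^2\operatorname{Var}(L_1),\qquad i=1,2. \tag{2}$$

For symmetric noise the left side is $0/0$. Yet Anonymous (2027) reports direction $F_1$ scores of 0.98–1.00, given the true clusters, under cubed Laplace noise, which is symmetric. The order used in those runs is not stated, but that paper's principal statistic is of order three.

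A variance calculation suggests how order three could work. For independent symmetric noises with common standardized moments $m_j$, the asymptotic variance of $\sqrt N\hat{\mathcal C}(y_1^3)$ is $m_6-6m_4+9$. That of $\sqrt N\hat{\mathcal C}(y_1^2,y_2)$ is $m_4-1$. For the cubed Laplace law, the first standard deviation is about 136 times the second. The sample therefore looks like a skewed model with a small perturbation.

This heuristic suggests that the perturbation becomes negligible exactly when $m_6=\infty$. We now prove such a statement at every order.

## 4 Sample Strength: Dominance of Pure over Mixed Cumulants

For an integer $q\ge2$, put

$$\mu_q(Y)=(\mathbb E_Ny^{2q})^{1/(2q-2)}.$$

This is the $L^{2q-2}$ norm of $y$ under the probability weights $y_t^2/N$. Hence it is nondecreasing in $q$, and $1\le\mu_q\le\sqrt N$.

**Theorem 4.1.** *Let $Y_1,\dots,Y_n$ be independent and nonconstant, with $n\ge2$, and let $1\le\alpha_i\le q$. Whatever their laws,*

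$$\sqrt N\,\big|\hat{\mathcal C}(y_1^{\alpha_1},\dots,y_n^{\alpha_n})\big|\lesssim\prod_i\mu_q(Y_i)^{\alpha_i-1}.$$

Each distinct variable saves one factor of $\mu_q$. The following normalization puts pure cumulants on the same scale.

**Definition 4.2 (Sample strength).** Fix $k\ge3$. Define

$$\lambda_j(Y)=\sqrt N\,\hat{\mathcal C}(y^j),\qquad \theta(Y)=\max\Big\{1,\ \max_{3\le j\le k}|\lambda_j(Y)|^{1/(j-1)}\Big\}.$$

**Definition 4.3 (Visibility).** A variable $Y$ is *$k$-visible* if at least one of the following holds.

- (a) $\mathbb E|Y|^k<\infty$, and $\mathcal C(Y^j)\ne0$ for some $3\le j\le k$.
- (b) $k$ is even and $\mathbb E|Y|^k=\infty$.
- (c) $\mathbb E|Y|^{2k}=\infty$, and $Y$ has a positively decreasing tail.

Every nonconstant non-Gaussian variable is $k$-visible for all large even $k$. If some moment is infinite, (b) applies. Otherwise (a) applies, because a Gaussian law is determined by its moments.

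**Theorem 4.4.** *If $Y$ is $k$-visible, then $\theta(Y)\to\infty$ and $\mu_k(Y)\lesssim\theta(Y)$.*

**Example 4.5.** In Section 3, suppose that (T2) holds with infinite sixth moments, and take $k=3$. All noises then have comparable $s$ and $\mu_2$ (Lemma A.2). By Theorems 4.1 and 4.4, every mixed third-order sample cumulant of the noises is $o_P(|\hat{\mathcal C}(L_1^3)|)$. The sample version of the ratio in (2) is therefore $(1+o_P(1))\,a^2b_3^2s(L_1)^2$ for both $i$. The TD cancellation survives even under Cauchy noise.

## 5 Sample Cumulant Based Method for Latent Causal Structure Learning

We first find the clusters, then separate the latent noises, and finally recover the graph. All proofs are in Appendix A.

### 5.1 Identification of Causal Clusters

Let $\chi_{ij}$ be the smallest sample multiple correlation between a nonzero linear combination of $X_i,X_j$ and the other observed variables. It is zero if there are no others. This is a scale-free form of the tetrad condition (Silva et al., 2006).

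**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, $\chi_{ij}\lesssim N^{-1/2}$ if $X_i,X_j$ are pure children of the same latent variable. Otherwise $\chi_{ij}\gtrsim1$.*

### 5.2 Separation of the Latent Noises

Choosing two children $U_a,V_a$ from each cluster gives two views,

$$\mathbf U=\mathbf M\mathbf E+\boldsymbol\varepsilon_U,\qquad \mathbf V=\mathbf M'\mathbf E+\boldsymbol\varepsilon_V, \tag{3}$$

where $\mathbf M,\mathbf M'$ are invertible and the views share no measurement error.

**Algorithm 1: Noise Separation**

*Input:* samples of $\mathbf U,\mathbf V$; an order $k\ge3$.

1. Let $\mathcal U,\mathcal V\subset\mathbb R^N$ be the spans of the centered samples of $\mathbf U$ and $\mathbf V$.
2. While $\dim\mathcal U\ge2$:
   - Draw a standard Gaussian $g\in\mathcal U$, using sample covariance as the inner product.
   - On $\mathcal V\times\mathcal U$, form $G(v,u)=\hat{\mathcal C}(v,u)$ and $H_j(v,u)=\sqrt N\,\hat{\mathcal C}(v,u,g^{j-2})$ for $3\le j\le k$.
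   - Let $\rho_j$ be a root of $\det(H_j-\rho G)$ of largest modulus. Choose $j$ maximizing $|\rho_j|^{1/(j-1)}$.
   - Let $\hat v,\hat u$ be the corresponding left and right eigenvectors. Output $\hat u$.
   - Replace $\mathcal U$ by $\{u\in\mathcal U:G(\hat v,u)=0\}$ and $\mathcal V$ by $\{v\in\mathcal V:G(v,\hat u)=0\}$.
3. Output a vector spanning $\mathcal U$.

If $G$ is singular, or the chosen root is not real and simple, the output is arbitrary.

Random contraction and deflation are standard (Leurgans et al., 1993; Delfosse & Loubaton, 1995; Anandkumar et al., 2012). The exponent $1/(j-1)$ is what makes them work here. It selects a noise that can be removed accurately enough to expose the weaker ones at every order.

Write $s_a=s(E_a)$ and $\theta_a=\theta(E_a)$. Let $u_a$ be the centered sample of $(\mathbf M^{-1}\mathbf U)_a/s_a$.

**Theorem 5.2.** *In (3), suppose that every $E_a$ is $k$-visible, except possibly one that has a finite moment of order $2k-2$. Suppose also that the measurement errors are absent, or have finite moments of order $2k-2$, or that (T2) holds.*

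*(i) After relabeling and rescaling, the outputs of Algorithm 1 satisfy*

$$\hat u_a=u_a+\sum_{b\ne a}\delta_{ab}u_b,\qquad |\delta_{ab}|\lesssim\frac1{\max(\theta_a,\theta_b)}\to0.$$

*(ii) If in addition all $E_a$ have finite means, or (T2) holds, then the coefficient vector of $\hat u_a$ in terms of $\mathbf U$ converges, up to scale, to row $a$ of $\mathbf M^{-1}$.*

Taking $\mathbf U=\mathbf V$ with no errors gives a result for independent component analysis.

**Corollary 5.3.** *Let $\mathbf X=\mathbf M\mathbf E$, with $\mathbf M$ invertible and the $E_a$ independent, nonconstant and non-Gaussian. For every large enough even $k$, after relabeling, the absolute sample correlation of $\hat u_a$ with $E_a$ tends to one. If the means exist, the rows of $\mathbf M^{-1}$ are also consistently estimated up to scale.*

### 5.3 Identification of the Causal Structure among Latent Variables

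Scale each latent variable so that its loading on $U_a$ is one. Then $\mathbf M^{-1}=\mathbf I-\mathbf A$.

**Algorithm 2: Latent Graph Recovery**

*Input:* samples of $\mathbf X$; an order $k\ge3$.

1. Join $X_i,X_j$ when $\chi_{ij}\le N^{-1/4}$. The clusters are the connected components with at least two members. Let $U_a,V_a$ be the first two members of cluster $a$.
2. Run Algorithm 1 and stack the coefficient vectors of its outputs as rows.
3. Permute the rows to maximize the absolute product of the diagonal entries. Divide each row by its diagonal entry, and write the result as $\mathbf I-\tilde{\mathbf A}$.
4. Order the latent variables by repeatedly selecting the remaining $b$ that minimizes $\max_{a\text{ remaining}}|\tilde A_{ba}|$.
5. For each $b$, with predecessor set $P$, solve $\hat{\mathcal C}\big(V_a,\,U_b-\sum_{c\in P}\hat A_{bc}U_c\big)=0$ for $a\in P$. Set the other entries of row $b$ to zero.
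6. Keep the edge $c\to b$ when $|\hat A_{bc}|>1/\log N$.

Steps 3 and 4 follow ICA-LiNGAM (Shimizu et al., 2006). Step 5 is instrumental-variable regression (Bollen, 1996). By multilinearity, the algorithm uses the data only through sample cumulants of order at most $k$.

**Theorem 5.4.** *Let Assumptions 2.1 and 2.2 hold. Suppose that every latent noise is $k$-visible, except possibly one that has a finite moment of order $2k-2$. Then Algorithm 2 returns the true clusters and latent DAG with probability tending to one, and $\hat{\mathbf A}\to\mathbf A$.*

The ordering theorem of Anonymous (2027) concerns unconfounded pairs of latent variables. Theorem 5.4 allows any latent DAG.

### 5.4 The Exact Order

**Theorem 5.5.** *Suppose that all noises have finite moments of order $2k$ and that the measurement errors have densities. Let $L_a\to L_b$ be an edge whose endpoints are consecutive in some causal order. Suppose that $\mathcal C(E_a^j)=\mathcal C(E_b^j)=0$ for $3\le j\le k$.*

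*Then there is a second model that has the same $\mathbf B$, has affine copies of the same noises, and contains the edge $L_b\to L_a$. For every sequence of tests between the two models based on sample cumulants of order at most $k$, the sum of the two error probabilities has a positive lower limit.*

For a non-Gaussian variable $Y$, define

$$k^*(Y)=\min\{k\ge3:\ \mathbb E|Y|^{2k}=\infty\ \text{ or }\ \mathcal C(Y^k)\ne0\}.$$

This number is always finite.

**Corollary 5.6.** *Let $Y$ be non-Gaussian, with a density and a positively decreasing tail. Consider all models (1) that satisfy Assumption 2.1 and whose noises are nonconstant affine copies of $Y$. For $k\ge3$, some procedure based on sample cumulants of order at most $k$ consistently recovers the latent DAG of every such model if and only if $k\ge k^*(Y)$.*

| Noise law | First order $\ge3$ with a finite nonzero cumulant | $k^*$ |
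|---|---|---|
| Cubed exponential | 3 | 3 |
| Non-Gaussian stable, or Student $t_\nu$ with $\nu\le4$ | none | 3 |
| Student $t_\nu$ with $4<\nu\le6$ | 4 | 3 |
| Student $t_\nu$ with $\nu>6$ | 4 | 4 |
| Cubed Laplace | 4 | 4 |

In particular, no third-order procedure is consistent throughout the cubed Laplace class. The factor 136 in Section 3 is large, but it does not grow with $N$.

## 6 Complexity Analysis

Each $\chi_{ij}$ is computed from $2\times2$ blocks of the sample covariance matrix and its inverse. Clustering therefore costs $\mathcal O(Np^2+p^3)$.

Each $H_j$ is computed from averages of $vug^i$, $vg^i$, $ug^i$ and $g^i$, so no full tensor is needed. Counting an eigendecomposition as cubic, one round of Algorithm 1 costs $\mathcal O(Nr^2+r^3)$ for fixed $k$. The total is

$$\mathcal O(Np^2+p^3+Nr^3+r^4).$$

There is no search over subsets, whereas the pruning step of Anonymous (2027) has worst-case cost $\mathcal O(2^rr^5)$.

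## 7 Conclusion

Sample cumulants can identify latent structure that population cumulants cannot. In the setting of Corollary 5.6, some finite order always suffices, and an infinite moment of order $2k$ is as good for consistency as a nonzero cumulant of order $k$.

The guarantees are asymptotic in fixed dimension, and $k$ is an input. We do not claim optimal rates or that Assumption 2.2 is necessary, and we report no experiments.

## A Proofs of Theorems

We use three classical results.

**Permutation variance** (Pitman, 1937). If $f,h\in\mathbb R^N$ are fixed and the entries of $h$ are permuted uniformly at random, then

$$\mathbb E\big[\hat{\mathcal C}(f,h)^2\big]=s(f)^2s(h)^2/(N-1). \tag{4}$$

**Concentration inequality** (Esseen, 1968). For i.i.d. $\xi,\xi',\xi_1,\dots,\xi_N$ and $h>0$, with an absolute constant $C$,

$$\sup_xP\Big(\Big|\sum_t\xi_t-x\Big|\le h\Big)\le C\Big(N\,\mathbb E\min\{(\xi-\xi')^2/h^2,1\}\Big)^{-1/2}. \tag{5}$$

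**Prokhorov's theorem** (see Bally & Caramellino, 2016). For i.i.d. random vectors with finite nonsingular covariance, the central limit theorem holds in total variation if some partial sum has a density.

### A.1 Two Lemmas on Sample Moments

Write $\|Y\|_q=(\mathbb E_N|Y|^q)^{1/q}$.

**Lemma A.1.** *Let $Y$ be nonconstant.*

1. *$1+|\mathbb E_NY|\lesssim s(Y)$. Hence $\|Y-\mathbb E_NY\|_q\asymp\|Y\|_q$ for $q\ge2$.*
2. *If $q>2$ and $\mathbb E|Y|^q=\infty$, then $\|Y\|_2=o_P(\|Y\|_q)$. Hence $\mathbb E_N|y|^q\to\infty$.*
3. *If $\mathbb E|Y|<\infty$ and $\mathbb EY^2=\infty$, then $s(Y)=o_P(\mu_2(Y))$.*

*Proof.* For the first claim, $2s(Y)^2$ is at least the average of $\min\{(Y_t-Y_{t'})^2,1\}$ over all pairs, which has a positive limit. The sample mean lies within $s(Y)$ of a sample median, which is $O_P(1)$. The triangle inequality then compares the norms.

For the other claims, Hölder's inequality gives, for every $T$,

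$$\|Y\|_2^2\le T^2+\|Y\|_q^2\,(\mathbb E_N1_{|Y|>T})^{1-2/q},$$

$$\|Y\|_2^2\le T^2+\|Y\|_4^{4/3}\,(\mathbb E_N|Y|1_{|Y|>T})^{2/3}.$$

The norms on the right diverge under the respective hypotheses. Let $N\to\infty$ and then $T\to\infty$. The first inequality gives claim 2. The second gives $s^6=o_P(\|Y\|_4^4)=o_P(s^4\mu_2^2)$, which is claim 3. ∎

**Lemma A.2.** *Let $Y$ have a positively decreasing tail, and let $q\ge2$.*

1. *If $\ell=\ell_N\to\infty$ and $N\,\mathbb E\min\{|Y/\ell|^q,1\}$ is bounded, then $\sum_t|Y_t|^q\lesssim\ell^q$.*
2. *If $Y'$ is nonconstant and has a comparable tail, then $\|Y\|_q\lesssim\|Y'\|_q$.*

*Consequently, under (T2), any two noises satisfy $s(Y)\asymp s(Y')$ and $\mu_q(Y)\asymp\mu_q(Y')$.*

*Proof.* Let $K$ be the bound in claim 1. Markov's inequality gives $\sum_t\min\{|Y_t|^q,\ell^q\}\lesssim\ell^q$. Also $NP(|Y|>\ell)\le K$, so the tail condition gives $NP(|Y|>C^n\ell)\le2^{-n}K$. Thus $\max_t|Y_t|\lesssim\ell$. The two bounds together prove claim 1.

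For claim 2, fix $K$. For large $N$, choose $\ell$ with $N\,\mathbb E\min\{|Y'/\ell|^q,1\}=K$; then $\ell\to\infty$. Chebyshev's inequality gives $\sum_t|Y'_t|^q\ge K\ell^q/2$ with probability at least $1-4/K$. Integrating the tail comparison gives $N\,\mathbb E\min\{|Y/\ell|^q,1\}\le C^{q+1}K$, so claim 1 applies to $Y$. Since $K$ is arbitrary, claim 2 follows. The consequence follows from Lemma A.1(1). ∎

### A.2 Proof of Theorem 4.1

Condition on the unordered sample of each $Y_i$. The vectors $y_i$ are then independent uniform permutations of fixed vectors. For $0\le\beta\le\alpha$, put

$$w(\beta)=\prod_{i:\beta_i\ge1}\mu_q(Y_i)^{\beta_i-1}.$$

Monotonicity of $\mu_q$ gives $\prod_i(\mathbb E_Ny_i^{2\beta_i})^{1/2}\le w(\beta)$.

Let $f_l=\prod_{i\le l}y_i^{\beta_i}$, with products taken entrywise. The conditional mean of $\mathbb E_Nf_{l-1}^2$ is $\prod_{i<l}\mathbb E_Ny_i^{2\beta_i}$. By (4), the difference $\mathbb E_Nf_l-\mathbb E_Nf_{l-1}\,\mathbb E_Ny_l^{\beta_l}$ has conditional second moment at most $\prod_{i\le l}\mathbb E_Ny_i^{2\beta_i}/(N-1)$. Telescoping over $l$ gives

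$$\mathbb E_N\prod_iy_i^{\beta_i}=\prod_i\mathbb E_Ny_i^{\beta_i}+O_P\big(N^{-1/2}w(\beta)\big).$$

The first term on the right has absolute value at most $w(\beta)$.

Insert this expansion into the formula for a cumulant as a sum over partitions of products of moments. The terms containing no remainder sum to a mixed cumulant of the product of the empirical marginals, which is zero. Every other term is $O_P(N^{-1/2})$ times a product of $w(\beta)$ over the blocks of a partition. That product is at most $w(\alpha)$, because $\mu_q\ge1$. ∎

### A.3 Proof of Theorem 4.4

Let $\gamma_k$ be the $k$-th standard Gaussian moment. Expand $\mathbb E_Ny^k$ in sample cumulants. Partitions with a singleton contribute zero, and pairings contribute $\gamma_k$. Each block of size $j\ge3$ contributes a factor of absolute value at most $N^{-1/2}\theta^{j-1}$. This gives the first inequality below. The second follows from $\sum_t y_t^{2k}\le(\sum_t|y_t|^k)^2$.

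$$\sqrt N\,|\mathbb E_Ny^k-\gamma_k|\le C_k\theta^{k-1},\qquad \mu_k^{k-1}\le\sqrt N\,\mathbb E_N|y|^k. \tag{6}$$

*Case (a).* The law of large numbers gives $\theta^{k-1}\ge|\lambda_j|\gtrsim\sqrt N$. By (6), $\mu_k^{k-1}\lesssim\sqrt N$. Both claims follow.

*Case (b).* Lemma A.1(2) gives $\mathbb E_Ny^k\to\infty$. By (6), $\theta^{k-1}\gtrsim\sqrt N\,\mathbb E_Ny^k\ge\mu_k^{k-1}$. Both claims follow.

*Case (c), when (b) fails.* Lemma A.1(2) gives $\mu_k\to\infty$. Write $\bar Y=\mathbb E_NY$ and

$$D=\sum_t(Y_t-\bar Y)^k-\gamma_kN\,s(Y)^k.$$

After dividing by $\sqrt N s(Y)^k$ and using (6), it suffices to prove

$$|D|\gtrsim\Big(\sum_t(Y_t-\bar Y)^{2k}\Big)^{1/2}. \tag{7}$$

Fix $K$, and choose $\ell$ with $N\,\mathbb E\min\{|Y/\ell|^{2k},1\}=K$. Since $\mathbb E|Y|^{2k}=\infty$, we have $N=o(\ell^{2k})$. By Lemmas A.1(1) and A.2(1), the right side of (7) is $O_P(\ell^k)$.

We next replace $\bar Y$ by a number $c$ that is independent of the sample. Draw a second, independent sample. Let $R_q$ be the larger of the two samples' values of $\|Y\|_q$.

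- If $k$ is odd, then $\gamma_k=0$. Let $c$ be the mean of the second sample. Now $N(\bar Y-c)$ is a sum of independent symmetric differences. Conditioning on their absolute values gives $|\bar Y-c|\lesssim R_2/\sqrt N$.
- If $k$ is even, then $k\ge4$ and $\mathbb EY^4<\infty$. Let $c=\mathbb EY$. The same bound on $|\bar Y-c|$ holds, and $Ns(Y)^k=N\operatorname{Var}(Y)^{k/2}+O_P(\sqrt N)$.

In both cases $|c|\lesssim R_2$. The mean value theorem, Lemma A.1(2) and Lemma A.2(1) give

$$\Big|\sum_t(Y_t-\bar Y)^k-\sum_t(Y_t-c)^k\Big|\lesssim\sqrt N\,R_2R_{2k}^{k-1}=o_P(\ell^k).$$

Hence $D=\sum_t\xi_t-x_N+o_P(\ell^k)$, where $\xi_t=(Y_t-c)^k$ and $x_N$ is deterministic.

Choose $T$ with $P(|Y|\le T)\ge\frac12$, and with $T\ge|c|$ in the even case. Whenever $|x'|\le T$ and $|x|\ge6T$,

$$|(x-c)^k-(x'-c)^k|\ge4^{-k}|x|^k.$$

For odd $k$ this holds for every $c$, since the left side is at least $2^{1-k}|x-x'|^k$. For even $k$ it follows from $|x-c|\ge\frac56|x|$ and $|x'-c|\le\frac13|x|$.

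Conditionally on $c$, for large $N$ and a constant $c_k>0$, we therefore have

$$N\,\mathbb E\min\{(\xi-\xi')^2/\ell^{2k},1\}\ge\tfrac12\,16^{-k}\big(K-N(6T/\ell)^{2k}\big)\ge c_kK.$$

Now (5) gives $\limsup_NP(|D|\le\ell^k/2)\le C_kK^{-1/2}$. Since $K$ is arbitrary, (7) follows. ∎

### A.4 Proof of Theorem 5.1

Suppose $X_i,X_j$ are pure children of one latent variable, with loadings $b_i,b_j$. Then $b_jX_i-b_iX_j$ is independent of all other observed variables. Apply (4) to an orthonormal basis for the span of their centered samples. The squared multiple correlation has mean at most $p/(N-1)$, so $\chi_{ij}\lesssim N^{-1/2}$.

Otherwise, rows $i,j$ of $\mathbf B$ are linearly independent, and each latent variable has a pure child outside $\{X_i,X_j\}$. For a unit vector $c\in\mathbb R^2$, write

$$x=c_1X_i+c_2X_j=h+\zeta,$$

where $h=\sum_am_aE_a$ is the latent part. The norm of $m$ is bounded below uniformly in $c$. The outside pure children give a combination $x'=h+\zeta'$. Here $\zeta,\zeta'$ involve disjoint sets of errors, with bounded coefficients.

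By (4), the standardized noises have Gram matrix $\mathbf I+O_P(N^{-1/2})$. Assumption 2.2 and the two lemmas give $s(\varepsilon_l)\lesssim\min_as_a$ for every $l$. Thus, uniformly in $c$,

$$s(\zeta)+s(\zeta')\lesssim\min_as_a\lesssim s(h),\qquad \hat{\mathcal C}(x,x')=(1+o_P(1))\,s(h)^2.$$

The sample correlation of $x$ and $x'$ is therefore $\gtrsim1$, uniformly in $c$. ∎

### A.5 Proof of Theorem 5.2

Theorem 4.4 and the two lemmas show that, for every $a$ and every measurement error $\varepsilon$,

$$\mu_{k-1}(E_a)\lesssim\theta_a,\qquad \mu_{k-1}(\varepsilon)\lesssim\theta_a,\qquad s(\varepsilon)\lesssim s_a. \tag{8}$$

For a noise with a finite moment of order $2k-2$, we use $\mu_{k-1}\lesssim1$. Moreover, $\max(\theta_a,\theta_b)\to\infty$ for $a\ne b$. Finally $\theta_a\lesssim\sqrt N$, because $|\mathbb E_Ny^j|\le N^{(j-2)/2}$ for $j\ge2$.

All random indices below range over fixed finite sets, so they do not affect $O_P$ bounds.

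**Step 1: the cumulant entries.** Define $v_a$ from $\mathbf V,\mathbf M'$ as $u_a$ was defined from $\mathbf U,\mathbf M$. We claim that, for $2\le j\le k$,

$$\sqrt N\,\hat{\mathcal C}(v_{a_1},u_{a_2},\dots,u_{a_j})=\lambda_j(E_{a_1})\,1_{a_1=\dots=a_j}+O_P(\Pi). \tag{9}$$

Here $\lambda_2=\sqrt N$, and $\Pi$ is the product of the $j-2$ largest entries of the list $\theta_{a_1},\dots,\theta_{a_j}$.

By (8), each argument is a standardized latent noise plus an $O_P(1)$ combination of standardized errors. Expand by multilinearity. The views share no error, so a term that contains a single noise must be the displayed diagonal term.

Every other term contains at least two distinct noises, each at most $k-1$ times. Theorem 4.1 bounds it by a product of $\mu_{k-1}$ over at most $j-2$ of its arguments. By (8), the factor from argument $l$ is $O_P(\theta_{a_l})$. This proves (9).

Similarly, the Gram matrix of the $u_a$ is the identity, plus a positive semidefinite $O_P(1)$ matrix from the errors, plus $o_P(1)$. Its eigenvalues are therefore $\asymp1$.

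**Step 2: the induction hypothesis.** Let $S$ be the set of indices not yet extracted, and put $\Theta=\max_{b\in S}\theta_b$. We show that $\mathcal U$ has a basis

$$u'_b=u_b+\sum_{c\notin S}\eta_{bc}u_c\quad(b\in S),\qquad |\eta_{bc}|\lesssim\frac1{\max(\theta_c,\Theta)}, \tag{10}$$

and that $\mathcal V$ has a basis $v'_b$ of the same form. This is trivial at the start.

Assume (10), with $|S|\ge2$, so that $\Theta\to\infty$. Write $g=\sum_{b\in S}g_bu'_b$. Given the data and earlier draws, $(g_b)$ is a centered Gaussian vector whose covariance has eigenvalues $\asymp1$.

Expand $G$ and $H_j$ in these bases, using (9). An argument with an extracted index $c$ carries a coefficient $O_P(1/\theta_c)$, which cancels any factor $\theta_c$ that it contributes to $\Pi$. The diagonal term of an extracted index contributes $O_P(\theta_c^{j-1}\theta_c^{-j})=O_P(1)$ to $H_j$, and $O_P(\Theta^{-2})$ to $G$. Since $N^{-1/2}\lesssim1/\Theta$, we obtain

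$$G=\mathbf I+O_P(1/\Theta),\qquad H_j=\operatorname{diag}(d_{bj})+O_P(\Theta^{j-2}),\qquad d_{bj}=\lambda_j(E_b)\,g_b^{j-2}.$$

As $|d_{bj}|\lesssim\Theta^{j-1}$, both $G^{-1}H_j$ and $H_jG^{-1}$ equal

$$\operatorname{diag}(d_{bj})+O_P(\Theta^{j-2}). \tag{11}$$

**Step 3: the selected eigenvectors.** Gershgorin's theorem gives $|\rho_j|=\max_b|d_{bj}|+O_P(\Theta^{j-2})$. By the definition of $\Theta$, some pair $(b,j)$ has $|\lambda_j(E_b)|=\Theta^{j-1}$. Also $|g_b|\gtrsim1$. The order $j$ chosen by the algorithm therefore satisfies $\max_b|d_{bj}|\gtrsim\Theta^{j-1}$. Let $a$ attain this maximum.

For $b\ne c$, the conditional density of $\log|g_b/g_c|$ is bounded by $O_P(1)$. Hence, for all pairs and all orders,

$$\big||d_{bj}|-|d_{cj}|\big|\gtrsim\max(|d_{bj}|,|d_{cj}|).$$

So $|d_{aj}|$ exceeds every other $|d_{bj}|$ by an amount $\gtrsim\Theta^{j-1}$. The perturbation in (11) is smaller by a factor $O_P(1/\Theta)$. With probability tending to one, the chosen root is therefore real and simple. Solving the eigenvector equations outside coordinate $a$ gives

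$$\hat u=u'_a+\sum_{b\in S\setminus\{a\}}O_P(1/\Theta)\,u'_b,$$

and the same expansion for $\hat v$. Together with (10), this proves (i) for this output.

**Step 4: deflation.** The new space $\mathcal U$ has the basis

$$u'_b-\frac{G(\hat v,u'_b)}{G(\hat v,u'_a)}\,u'_a,\qquad b\in S\setminus\{a\}.$$

The ratio is $O_P(1/\Theta)$, and $\Theta$ is at least $\theta_a$ and every remaining strength. Thus (10) is preserved. The same argument applies to $\mathcal V$. When $|S|=1$, (10) itself proves (i) for the last output.

**Step 5: the coefficients.** Let $W_a$ be row $a$ of $\mathbf M^{-1}$. The coefficient vector of $s_a\hat u_a$ is

$$W_a+\sum_{b\ne a}\delta_{ab}\frac{s_a}{s_b}W_b.$$

Under (T2), or if $E_a$ has finite variance, $s_a/s_b\lesssim1$. If $E_a$ has a finite mean and infinite variance, Lemma A.1(3) and (8) give $s_a=o_P(\theta_a)$, while $s_b\gtrsim1$. In each case $\delta_{ab}s_a/s_b\to0$. This proves (ii). ∎

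Corollary 5.3 follows because, without errors, the $u_a$ are the standardized sources. By (4), their Gram matrix tends to the identity.

### A.6 Proof of Theorem 5.4

By Theorem 5.1, Step 1 of Algorithm 2 is correct with probability tending to one. By Theorem 5.2(ii), Step 2 estimates the rows $W_a$ of $\mathbf I-\mathbf A$ up to order and scale.

Acyclicity implies that exactly one ordering of these rows has a nonzero diagonal product. Hence $\tilde{\mathbf A}\to\mathbf A$. In Step 4, a variable's score tends to zero if it has no remaining parent, and to a positive limit otherwise. The selected order is therefore causal with probability tending to one.

For a causal order, the predecessor set $P$ of $b$ contains all ancestors of its members. The centered samples of $(U_c)_{c\in P}$ thus have the same span as $(u_c)_{c\in P}$, and likewise for the second view. The true residual $U_b-\sum_cA_{bc}U_c$ has centered sample $s_bu_b$.

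Write the centered sample of $\sum_{c\in P}(\hat A_{bc}-A_{bc})U_c$ as $\sum_{c\in P}x_cu_c$. Step 5 becomes

$$\sum_{c\in P}\hat{\mathcal C}(v_a,u_c)\,x_c=s_b\,\hat{\mathcal C}(v_a,u_b),\qquad a\in P.$$

By (9) with $j=2$, $|x_c|\lesssim s_b/\sqrt N$. The error in row $b$ of $\hat{\mathbf A}$ is $\sum_cx_cW_c/s_c$, so

$$\|\hat{\mathbf A}-\mathbf A\|\lesssim\frac{\max_as_a}{\sqrt N\,\min_as_a}.$$

Under (T2), this is $O_P(N^{-1/2})$. Under (T1), choose $q\in(1,2]$ with $\mathbb E|E_a|^q<\infty$ for all $a$. Then $\min_as_a\gtrsim1$ and

$$s_a/\sqrt N\le N^{-1}\Big(\sum_t|E_{a,t}|^q\Big)^{1/q}\lesssim N^{1/q-1}.$$

In both cases the error is $o_P(1/\log N)$. Step 6 therefore keeps exactly the true edges with probability tending to one. ∎

### A.7 Proofs of Theorem 5.5 and Corollary 5.6

Let $P$ be the set of variables preceding $a$ in the given order, and put $c=A_{ba}\ne0$. For suitable vectors $\alpha,\beta$,

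$$L_a=\alpha^\top\mathbf L_P+E_a,\qquad L_b=\beta^\top\mathbf L_P+cE_a+E_b.$$

Replace $(E_a,\ cE_a+E_b)$ by $(E'_a+c'E'_b,\ E'_b)$, where $E'_a,E'_b$ are independent affine copies of $E_a,E_b$. Choose these copies and $c'\ne0$ to match the mean and covariance of the pair. Leave all other equations unchanged.

The new model is acyclic and contains $L_b\to L_a$. Both pairs have zero cumulants of orders $3,\dots,k$. Hence the two laws of $\mathbf X$ have equal moments through order $k$.

Let $\Phi(\mathbf X)\in\mathbb R^d$ list all monomials of degrees $1,\dots,k$. The sample cumulants up to order $k$ are functions of $\mathbb E_N\Phi$. Under the two models, $\Phi$ has the same mean and has finite covariance matrices $\Gamma,\Gamma'$. Both matrices are nonsingular, because $\mathbf X$ has a density.

The partial derivatives of $\Phi$, taken over all points, span $\mathbb R^d$. Otherwise some nonconstant polynomial would have zero gradient everywhere. The polynomial map $(x_1,\dots,x_d)\mapsto\sum_t\Phi(x_t)$ thus has a surjective differential at some point, and hence almost everywhere. So the sum of $d$ independent copies of $\Phi(\mathbf X)$ has a density.

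By Prokhorov's theorem, the two laws of $\sqrt N(\mathbb E_N\Phi-\mathbb E\Phi)$ converge in total variation to $\mathcal N(0,\Gamma)$ and $\mathcal N(0,\Gamma')$. For any tests, randomized or not, the sum of the error probabilities therefore has lower limit at least

$$1-\mathrm{TV}\big(\mathcal N(0,\Gamma),\mathcal N(0,\Gamma')\big)>0.$$

This proves Theorem 5.5.

For Corollary 5.6, suppose first that $3\le k<k^*$. Apply Theorem 5.5 to the model of Section 3. Both resulting models belong to the class, so no procedure is consistent throughout it.

If $k\ge k^*$, run Algorithm 2 at order $k^*$. When $\mathbb E|Y|^{2k^*}<\infty$, Definition 4.3(a) and (T1) hold. Otherwise $Y$ is unbounded, and its nonconstant affine copies have comparable, positively decreasing tails. Then Definition 4.3(c) and (T2) hold. In either case Theorem 5.4 applies. ∎

## B Related Work

### B.1 Cumulants in Latent Causal Discovery

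Shimizu et al. (2009) apply independent component analysis (ICA) to latent factors. Cai et al. (2023), Schkoda et al. (2024), Cai & Hara (2026) and Anonymous (2027) derive algebraic criteria from finite, nondegenerate population cumulants. Tang et al. (2026) study how accurately cumulant tensors can be estimated. In cases (b) and (c) of Definition 4.3, our analysis uses no population cumulant as a target.

### B.2 Heavy-Tailed Methods

The idea that heavy tails make pure powers dominate cross products appears in Davis & Resnick (1986). The closest precursor is Sahmoudi et al. (2004), who use normalized second- and fourth-order statistics to separate sources with stable-type tails. Gnecco et al. (2021) learn causal orders from extremes under a common index of regular variation.

Chen & Bickel (2005) establish consistency results for characteristic-function ICA and study prewhitening with infinite variances. Anderson et al. (2015) give a polynomial-time ICA algorithm when moments of order above one exist. Anderson et al. (2017) show that the sample covariance can orthogonalize such sources. Their bounds control the dependence on dimension, which ours do not.

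Compared with this work, Corollary 5.3 recovers signals from ordinary sample cumulants for arbitrary non-Gaussian laws, and it recovers the unmixing matrix with only finite means. Theorem 5.4 adds measurement errors and latent structure. We are not aware of an earlier necessary and sufficient condition of the kind given in Corollary 5.6.
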